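# Almost global formation shape control without rigidity: generic 3-D formations on 3-connected sensing graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-integrator agents in the 3-D space that measure the relative positions of their neighbors in local frames of common handedness. The control laws must be smooth and time-invariant, with no memory and no communication. We prove that a generic target formation on any 3-connected undirected sensing graph can be made locally exponentially stable and almost globally attractive, with the prescribed size and handedness. The graph need not be rigid, and $\lceil 3n/2\rceil$ links suffice for $n\ge4$ agents. The result follows from a local-to-global principle. Suppose that, while three suitably placed agents are held fixed, the local measurements determine the target and the other agents can stabilize it locally exponentially. Then the free formation can be stabilized almost globally. The principle also covers every infinitesimally rigid target with at least four agents at distinct positions. We show that 2-connectivity is not sufficient, even when the measurements determine the shape. The results are existence theorems and give no bounds on gains or transients.

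## I. Introduction

Rigidity theory is the usual starting point for controlling a formation without a global coordinate system. The distance-based gradient law stabilizes an infinitesimally rigid target locally [2], and local stability under directed sensing is analyzed in [3]. Distances leave flip and flex ambiguities, which has motivated the use of signed areas [4] and signed dihedral angles [5]. Kwon, Sun, Anderson and Ahn [1] combine distances or angles with signed angles and signed volumes. Their signed Henneberg construction makes the target globally unique, but their convergence theorems require an initial formation close to the target.

Convergence from almost every initial formation is known in more restricted settings. The work [6] treats planar triangulated formations up to flips. In the 3-D space, the works [7], [8] treat acyclic leader-follower graphs built one tetrahedron at a time. In the plane, complex Laplacians handle generic targets under a 2-connectivity type condition [9]. That method uses the fact that planar rotations commute. Its linear counterpart in the 3-D space needs a 4-connectivity type condition and fixes the formation only up to an affine map [10]. The recent work [11] treats all connected graphs in the plane by adding internal states and communication. For some directed formations, decentralization obstructs global stabilization [12].

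In this paper, we keep the class of controllers used in [1], namely static functions of locally measured relative positions. We ask which 3-D formations such controllers can reach from almost everywhere. The main results are as follows.

1. Theorem V.1 reduces almost global stabilization to two conditions on the formation with a suitable triple of agents held fixed: uniqueness of the target and local exponential stabilizability.
2. Theorem VI.1 shows that **a generic target on any 3-connected graph can be stabilized almost globally**. This includes graphs in which each agent has three neighbors. Such graphs have $3n/2$ links, whereas rigidity needs $3n-6$.
3. Corollary VI.1 treats all infinitesimally rigid targets with $n\ge4$ distinct points. It includes the 3-D hybrid formations of [1] whose signed constraints are nonzero.

Proposition II.1 shows that 3-connectivity cannot be replaced by 2-connectivity, and that gradient laws cannot give these results. To our knowledge, the first two results have no counterpart in the literature.

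Several known ideas enter the proofs: density functions [13], the theta model of an excitable system [14], fixed-point arguments for controllability [15], convex embeddings of graphs [16], and diagonal stabilization [17], which was used for formations in [9], [18].

Section II states the problem. Section III designs the laws of all but three agents, and Section IV shows that these three can steer the rest. Section V proves the local-to-global principle, and Section VI applies it. Section VII concludes the paper.

## II. Preliminaries and motivation

### A. Formation graph and notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $\mathcal V=\{1,\dots,n\}$ and $n\ge4$. Let $\mathcal N_i$ be the set of neighbors of $i$, and put $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. A configuration is $p=(p_1,\dots,p_n)\in\mathbb R^{3n}$. A star marks a quantity evaluated at the target $p^*$. The target set is
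$$\psi=\{(Qp_i^*+b)_{i\in\mathcal V}: Q\in SO(3),\ b\in\mathbb R^3\}.$$
A property holds for *generic* $p^*$ if it holds outside a proper algebraic subset of $\mathbb R^{3n}$ depending only on $\mathcal G$. Smooth means $C^\infty$.

A motion $(v_i)$ is *trivial* on a set of agents if $v_i=w\times p_i+b$ on that set for some $w,b\in\mathbb R^3$. A framework is *infinitesimally rigid* if its distance rigidity matrix has rank $3n-6$.

The *view* of agent $i$ is the labeled list $z^i=(p_j-p_i)_{j\in\mathcal N_i}$. For a list $z$ of vectors, let $I(z)$ collect all inner products $z_k\cdot z_l$ and all signed volumes $\det[z_k\ z_l\ z_m]$. The *view error* of agent $i$ is
$$a_i=\|I(z^i)-I(z^{i*})\|^2 .$$
It is a rotation-invariant polynomial in $z^i$ with compact sublevel sets.

**Lemma II.1.** *We have $I(z)=I(z')$ if and only if $z'=Qz$ for some $Q\in SO(3)$. If $z$ has rank at least two, the kernel of $dI(z)$ consists of the infinitesimal rotations of $z$.*

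*Proof.* Lists with equal inner products differ by an orthogonal map. In rank three, the signed volumes force this map to be proper. In lower rank, it can be chosen proper.

Let $\dot z\in\ker dI(z)$, and let $z_1,z_2$ be independent. A triangle is infinitesimally rigid, so after subtracting a rotation we have $\dot z_1=\dot z_2=0$. Each $\dot z_k$ is then orthogonal to $z_1$, $z_2$ and $z_1\times z_2$, and hence is zero. ∎

### B. Admissible control laws

A law
$$\dot p_i=f_i(z^i),\qquad i\in\mathcal V, \tag{1}$$
is *admissible* if each $f_i$ is smooth on all of $(\mathbb R^3)^{\mathcal N_i}$ and $f_i(Qz)=Qf_i(z)$ for all $Q\in SO(3)$. Each agent can evaluate such a law in its own right-handed frame.

**Problem II.1.** *Given $(\mathcal G,p^*)$, find an admissible law with the following properties. All solutions exist for $t\ge0$. The set $\psi$ consists of equilibria and is locally exponentially stable. Outside a null set of initial conditions, every solution converges exponentially to a point of $\psi$.*

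Some exceptional set is unavoidable, since symmetry keeps a collinear formation collinear. The next statement gives two further limitations.

**Proposition II.1.**

*(a) Suppose that no three target points are collinear. If Problem II.1 is solvable, then at most six edges join two agents of degree two.*

*(b) If $\mathcal G$ has no triangle and $p^*$ is not coplanar, then no gradient law solves Problem II.1.*

*Proof.* (a) Exponential stability implies that $Df(p^*)$ has rank at least $3n-6$. Each $f_i$ vanishes on all rotations of $z^{i*}$. Hence the three rows of an agent of degree two are combinations of the differentials of the three side lengths of its view. Two adjacent agents share one of these lengths. If $e$ edges join agents of degree two, it follows that $\operatorname{rank}Df(p^*)\le3n-e$.

(b) We use a clique decomposition in the spirit of [19]. Let $f=-\nabla W$ be admissible. For $Q\in SO(3)$, the function $W(Qp)-W(p)$ has zero gradient and vanishes at $0$. Thus $W$ is rotation invariant.

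Let $p^S$ be obtained from $p$ by moving the agents outside $S$ to the origin. Then $W=\sum_{C\subseteq\mathcal V}W_C$, where
$$W_C(p)=\sum_{S\subseteq C}(-1)^{|C\setminus S|}W(p^S).$$
If $C$ contains nonadjacent agents $i,j$, then $W_C=0$ because $\partial^2W/\partial p_i\partial p_j=0$. So $W$ is a linear combination of the functions $W(p^S)$ with $|S|\le2$. On two vectors, every reflection agrees with a rotation. Hence $W$ is reflection invariant, and the mirror image of $\psi$ also attracts an open set. ∎

*Example.* Join two vertices of $K_4$ by seven additional paths of length three. This graph is 2-connected, and the views of those two vertices determine a generic formation. By part (a), Problem II.1 has no solution. Removing all shape ambiguities is therefore not enough for stabilization.

### C. Idea of the construction

**Definition II.1.** Agents $1,2,3$ form a *base* if

- $2,3\in\mathcal N_1$, and $\mathcal G-\{2,3\}$ is connected;
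- $p_1^*,p_2^*,p_3^*$ are not collinear, and their triangle has no right angle at $p_2^*$ or $p_3^*$.

Agents 2 and 3 need not be adjacent.

The agents in $\mathcal F=\{4,\dots,n\}$ are called *followers*. A configuration is *pinned* if $p_i=p_i^*$ for $i=1,2,3$. We identify it with $q=(p_j)_{j\in\mathcal F}$. In Sections III–V we assume that adjacent agents have distinct target positions, that $1,2,3$ form a base, and that the following conditions hold.

**(H1)** The only pinned configuration with $a_j=0$ for all $j\ne2,3$ is $q^*$.

**(H2)** There are admissible follower laws $k_j$ with $k_j(z^{j*})=0$ such that the pinned system $\dot q=k(q)$ has a Hurwitz Jacobian $J$ at $q^*$.

In our design, a follower that sees a wrong view moves away from its parent in a spanning tree. This changes the view of the parent, so a persistent error eventually reaches agent 1. The shape of the base triangle serves as a clock, which is normally at rest. A persistent error at agent 1 sends the clock around a loop. During the loop, the base triangle travels along a path that erases the initial condition of the followers and leaves them near the target.

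## III. Control laws for the followers

Fix a spanning tree of $\mathcal G-\{2,3\}$ rooted at agent 1. Let $\pi(j)$ be the parent of $j\in\mathcal F$, and put $r_j=p_j-p_{\pi(j)}$.

**Lemma III.1.** *For every $c_0>0$, there are $\nu>0$ and admissible follower laws $f_j$ with the following properties, where $\dot q=F(q)$ denotes the pinned system.*

*(a) We have $f_j=-w_jr_j+b_j(z^j)$ with distinct constants $w_j>0$. Each $b_j$ is bounded and globally Lipschitz, and it vanishes when $\|r_j\|$ exceeds a constant $R$.*

*(b) $F(q^*)=0$ and $DF(q^*)=J$.*

*(c) Every $F$-invariant probability measure $\mathfrak m$ with compact support in $\{a_1\le\nu\}\setminus\{q^*\}$ satisfies $\int\operatorname{div}F\,d\mathfrak m\ge c_0$.*

Part (c) says that recurrent behavior which agent 1 cannot detect must expand volume.

*Proof.* After multiplying $k_j$ by a cutoff function of $a_j$, we may assume that it has compact support. Let $\eta$ be a smooth function that is zero for $s\le0$, equals $e^{-1/s}$ for $0<s\le1$, is positive for $s>0$, and is constant for $s\ge2$. Let $\iota_j$ be a smooth function of $\|r_j\|$ that is $0$ for $\|r_j\|\le2\|r_j^*\|$ and $1$ for $\|r_j\|\ge3\|r_j^*\|$. Choose distinct $\bar w_j>0$, and define
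$$s_j=\|r_j\|^2-\|r_j^*\|^2+a_j,\qquad h_j=\big[(1-\iota_j)\eta(s_j)-\iota_j\bar w_j\big]r_j,\qquad f_j=k_j+\Lambda h_j. \tag{2}$$
For every $\Lambda\ge1$, part (a) holds with $w_j=\Lambda\bar w_j$. Part (b) holds because all derivatives of $\eta$ vanish at $0$. We prove (c) in two steps.

*Step 1: a density inequality near $q^*$.* Put $\delta=q-q^*$, and let $V(\delta)$ be a quadratic Lyapunov function for $J$. Near $q^*$ we have $\nabla V\cdot k\le-cV$. Here and below, $c$ and $C$ are positive constants independent of $\Lambda$ and $\alpha$. For $\alpha>0$ and small $\delta\ne0$,
$$\operatorname{div}F-\alpha\nabla\log V\cdot F\ \ge\ \alpha c-C+\Lambda\sum_{j\in\mathcal F}\Big(\operatorname{div}_{p_j}h_j-\alpha C\frac{\eta(s_j)}{\|\delta\|}\Big). \tag{3}$$
Fix $\alpha$ with $\alpha c-C\ge c_0$.

A summand with $s_j\le0$ is zero. If $s_j>0$, then $s_j\le C\|\delta\|$ and $\eta'(s_j)=\eta(s_j)/s_j^2$. Also $r_j\cdot\nabla_{p_j}s_j=2\|r_j^*\|^2+O(\|\delta\|)$. Therefore
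$$\operatorname{div}_{p_j}h_j=3\eta(s_j)+\eta'(s_j)\,r_j\cdot\nabla_{p_j}s_j\ \ge\ c\,\frac{\eta(s_j)}{\|\delta\|^2}.$$
So all summands in (3) are nonnegative for small $\delta$. Hence there is an open ball $\mathcal B$ about $q^*$, independent of $\Lambda$, such that the left side of (3) is at least $c_0$ on $\mathcal B\setminus\{q^*\}$.

*Step 2: undetected solutions lie in $\mathcal B$.* We claim that, for some $\Lambda$ and $\nu$, every bounded solution of $\dot q=F(q)$ on $\mathbb R$ with $a_1\le\nu$ lies in $\mathcal B$.

Otherwise, take counterexamples with $\Lambda\to\infty$ and $\nu\to0$, shifted in time so that $q(0)\notin\mathcal B$. After rescaling time, they solve $\dot q=h(q)+k(q)/\Lambda$. This is a fixed Hurwitz linear system with a uniformly bounded perturbation, so the solutions are uniformly bounded. A subsequence converges to a solution of $\dot q=h(q)$ with $a_1\equiv0$ and $q(0)\notin\mathcal B$.

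Along this solution, suppose that $\pi(j)$ is stationary and $a_{\pi(j)}\equiv0$. Then $\|r_j\|\equiv\|r_j^*\|$, so
$$0=r_j\cdot\dot r_j=\eta(a_j)\|r_j^*\|^2.$$
Thus $a_j\equiv0$ and $j$ is stationary. By induction along the tree, $a_j\equiv0$ for all followers. Now (H1) gives $q(0)=q^*$, a contradiction. This proves the claim.

The support of $\mathfrak m$ is compact and invariant, so it lies in $\mathcal B\setminus\{q^*\}$. Invariance gives $\int\nabla\log V\cdot F\,d\mathfrak m=0$. Integrating the inequality of Step 1 proves (c). ∎

## IV. Steering the followers with the base

### A. Rigid motions of the base

Put $x=p_2-p_1$ and $y=p_3-p_1$. Let $\hat x,\hat y$ be the corresponding unit vectors, and let $c=\hat x\cdot\hat y$. Agents 2 and 3 will move only along $x$ and $y$, respectively. Such motions do not change $c$, so $\dot c=m\cdot\dot p_1$ with
$$m=\Big(\frac c{\|x\|}-\frac1{\|y\|}\Big)\hat x+\Big(\frac c{\|y\|}-\frac1{\|x\|}\Big)\hat y.$$
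For a noncollinear triangle, $m$ is nonzero, and it is parallel to $x$ only if the angle at $p_3$ is right. Near the target shape, there is therefore a unique vector $\tau$ in the plane of the triangle with
$$\tau\cdot m=0,\qquad\tau\cdot\hat x=1.$$

Consider the following two assignments of $(\dot p_1,\dot p_2,\dot p_3)$:
$$\big(\tau,\ \hat x,\ (\tau\cdot\hat y)\hat y\big),\qquad\big(x\times y,\ 0,\ 0\big).$$
Both preserve $\|x\|$, $\|y\|$ and $c$ to first order. At the target they thus define infinitesimal rigid motions $\Xi_1,\Xi_2\in\mathfrak{se}(3)$. The *ideal base* is the control system
$$p_i=g\,p_i^*\ \ (i=1,2,3),\qquad\dot g=g\big(\tilde\beta(t)\Xi_1+\tilde\omega(t)\Xi_2\big),\qquad g(0)=\mathrm{id}, \tag{4}$$
on $SE(3)$. A *program* on $[0,T]$ is a pair $(\tilde\beta,\tilde\omega)$ of smooth functions with compact support in $(0,T)$.

**Lemma IV.1.** *There is a constant $C_0$ with the following property. Let $\xi_\lambda:[0,T]\to\mathbb R^3$ be a continuous family of curves with $\xi_\lambda(0)=0$, where $\lambda$ ranges over a compact set. Then there are programs, continuous in $\lambda$, for which $\|p_1(t)-p_1^*-\xi_\lambda(t)\|\le C_0$ on $[0,T]$ and $g(T)$ is the translation by $\xi_\lambda(T)$.*

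*Proof.* By Lemma VIII.1, $\Xi_1$ and $\Xi_2$ generate $\mathfrak{se}(3)$. As in the proof of the Rashevskii–Chow theorem [20, Ch. 5], some map
$$(s_1,\dots,s_N)\mapsto\exp(s_1\Xi_{i_1})\cdots\exp(s_N\Xi_{i_N})$$
is then a submersion at some point. By appending the inverse product, we may assume that its value there is the identity. Hence there is $b_0>0$ such that every translation by $b$ with $\|b\|\le b_0$ is such a product, with parameters $s_k(b)$ smooth in $b$.

This product can be executed in any time interval by successive bump functions with integrals $s_k(b)$. During the execution, agent 1 stays within a fixed distance of its starting point. Partition $[0,T]$ so that every $\xi_\lambda$ varies by at most $b_0$ on each piece. On each piece, execute the translation by the increment of $\xi_\lambda$. ∎

### B. A program that assembles the formation

Let the followers use the laws of Lemma III.1. When the base moves, we write $q=(g^{-1}p_j)_{j\in\mathcal F}$.

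**Lemma IV.2.** *For every compact set $K$ and every neighborhood $U$ of $q^*$, there is one program on some interval $[0,T]$ such that $q(0)\in K$ implies $q(T)\in U$.*

*Proof. Step 1: erasing the initial condition.* Apply Lemma IV.1 to $\xi(t)=tv$ on $[0,T_1]$, where $v\in\mathbb R^3$. Put $l_1=0$, $l_j=l_{\pi(j)}+1/w_j$ and $e_j=p_j-(t-l_j)v$. Then
$$\dot e_j=w_j(e_{\pi(j)}-e_j)+b_j,\qquad\|e_1-p_1^*\|\le C_0.$$
Hence $\|e_j\|\le C_1$ on $[T_0,T_1]$ for all solutions starting in $K$. Here $C_1$ is independent of $v$ and $T_1$, and $T_0$ depends only on $v$ and $K$.

Since $r_j=e_j-e_{\pi(j)}-v/w_j$, we can fix $v$ so large that $\|r_j\|>R$ on $[T_0,T_1]$. All $b_j$ then vanish, and the difference of any two of these solutions decays exponentially. By taking $T_1$ large, we make the image of $K$ at time $T_1$ as small in diameter as we wish.

*Step 2: steering one solution exactly.* The linear system $\dot p_j=-w_jr_j$ with input $p_1$ is controllable. Indeed, in each coordinate the transfer function from $p_1$ to $p_j$ is $\prod_l w_l/(s+w_l)$, taken over the followers on the tree path from 1 to $j$. These functions are linearly independent: in a nontrivial combination, the pole $-w_j$ of a deepest $j$ with nonzero coefficient cannot cancel.

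So there are continuous curves $\xi_\lambda$ on $[0,1]$, vanishing at both ends and linear in $\lambda\in\mathbb R^{3(n-3)}$, that steer this linear system from $0$ to $\lambda$.

Fix one solution from Step 1. Continue it for one time unit by any program that Lemma IV.1 provides for $\xi_\lambda$. Variation of constants gives
$$q(T_1+1)=\lambda+E(\lambda),\qquad\|E(\lambda)\|\le R_0.$$
The constant $R_0$ is independent of $\lambda$ and of the program, because the tracking error and the $b_j$ are uniformly bounded. Choose the programs continuously on the ball $\|\lambda-q^*\|\le R_0$. By Brouwer's theorem, $\lambda\mapsto q^*-E(\lambda)$ has a fixed point. For this $\lambda$ we get $q(T_1+1)=q^*$.

The Lipschitz constant of the follower dynamics does not depend on the motion of the base. During the last time unit, differences between solutions therefore grow by at most a fixed factor. For large $T_1$, all solutions starting in $K$ end in $U$. ∎

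## V. From local to almost global stabilization

### A. Control laws for the base

Put $d_2=\|x^*\|$ and $d_3=\|y^*\|$, and apply Lemma III.1 with $c_0=3+2d_3^2$. Let $A=A(a_1)\in[0,1]$ be a smooth function that vanishes exactly for $a_1\le\nu$. For a small parameter $\mu>0$, introduce the shape coordinates
$$X=1+\frac{c-c^*}\mu,\qquad Y=\frac{\|x\|-d_2}\mu,\qquad Z=\frac{\|y\|^2-d_3^2}\mu.$$
Write $(X,Y)=(\rho\cos\theta,\rho\sin\theta)$. The target triangle has $\rho=1$, $\theta=0$ and $Z=0$. The clock is the bounded planar vector field
$$P=(P_X,P_Y)=\frac{1-\rho^2}{1+\rho^4}(X,Y)+\zeta(\rho)\,(1-\cos\theta-\mu\sin\theta+\mu A)\,(-Y,X),$$
where $\zeta$ is smooth, supported in $(1/2,2)$, and equal to $1$ near $1$.

We fix three smooth functions that do not depend on $\mu$.

- The function $\gamma(\|x\|,\|y\|,c)\ge0$ vanishes unless $\|x\|/d_2$ and $\|y\|/d_3$ lie in $[1/2,2]$. It is positive for all $c\in[-1,1]$ when the two lengths are near $d_2,d_3$. It equals $\|m\|^{-2}$ near the target shape.
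- The function $\kappa(\|x\|,\|y\|,c)\in[0,1]$ equals $1$ near the target shape. It is supported in a small neighborhood of that shape, in which $\tau$ is defined.
- The function $\sigma(r)>0$ equals $1/r$ for $r\ge d_2/2$ and is constant near $0$.

The base laws are
$$\begin{aligned}
f_1&=\mu\gamma P_X\,m+\kappa\Big[\big(\beta(Y)-\mu\gamma P_X\,m\cdot\hat x-\mu P_Y\big)\tau+\omega(Y)\,x\times y\Big],\\
f_2&=\beta(Y)\,\sigma(\|x\|)\,x,\\
f_3&=-(\mu Z+Z^3)\,y.
\end{aligned}\tag{5}$$
Here $\beta$ and $\omega$ are smooth bounded functions with $\beta(Y)=-\operatorname{sgn}Y$ for $|Y|\ge2$. For small $\mu$, these laws are admissible. They satisfy $\|f_1\|\le M$, where $M$ is independent of $\mu\le1$ and depends on $\beta,\omega$ only through bounds on $|\beta|$ and $|\omega|$.

We now store a program in $\beta$ and $\omega$. The choices are made in the following order.

1. Let $U=\{V<\epsilon\}$, with $V$ as in Lemma III.1. Take $\epsilon$ so small that, on $\overline U$, we have $a_1<\nu$ and $V$ decays exponentially along $F$.
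2. Let $K$ be a closed ball that eventually contains the image of every compact set under the pinned flow. It exists by Lemma III.1(a).
3. Take the program of Lemma IV.2 for $K$ and $U$. Bound $|\beta|$ and $|\omega|$ by $\max(1,\sup|\tilde\beta|,\sup|\tilde\omega|)$. This fixes $M$.
4. By Lemma III.1(a) and $\|f_1\|\le M$, all $\|p_j-p_1\|$ with $j\in\mathcal F$ are eventually at most a constant $R'$ independent of $\mu$. Put $K'=\{q:\|q_j-p_1^*\|\le R'\text{ for all }j\}$.
5. Prefix the program with a period of rest in which the pinned flow carries $K'$ into $K$. This does not change $M$. The new program, on an interval $[0,T]$, carries $K'$ into $U$.
6. Let $\theta_0$ solve $\dot\theta_0=1-\cos\theta_0$ with $\theta_0(0)=-\pi/4$. Then $Y_0=\sin\theta_0$ is negative and has positive derivative. Define
$$\beta(Y_0(t))=\tilde\beta(t),\qquad\omega(Y_0(t))=\tilde\omega(t),\qquad t\in[0,T].$$
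Set both functions to zero on the rest of $[-1,1]$, and extend them to $\mathbb R$ as required above.

Only $\mu$ remains to be chosen. All $O(\cdot)$ bounds below are uniform as $\mu\to0$.

### B. Convergence analysis

For a noncollinear base, let $g\in SE(3)$ be the rigid motion that takes $p_1^*$ to $p_1$, the direction of $x^*$ to that of $x$, and the direction of $x^*\times y^*$ to that of $x\times y$. As before, put $q=(g^{-1}p_j)_{j\in\mathcal F}$.

**Lemma V.1.** *Let $\mu$ be small. All solutions of (2), (5) exist for $t\ge0$. For almost every solution, at all sufficiently large times,*
$$|\rho-1|\le\mu,\qquad|Z|\le M',\qquad q\in K',\qquad(\dot X,\dot Y)=P, \tag{6}$$
*where $M'$ is independent of $\mu$. Moreover, $\rho\to1$, and at these times*
$$\dot\theta=1-\cos\theta-\mu\sin\theta+\mu A. \tag{7}$$

*Proof.* The laws $f_1,f_2$ are bounded, $\|y\|$ decreases when it is large, and the follower laws are globally Lipschitz. So solutions exist for $t\ge0$.

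Discard the null set of initial conditions with a collinear base. If $\|x\|<d_2/2$, then $f_1=0$ and $\|x\|$ increases. The same holds for $y$. Hence $x$ and $y$ stay away from zero. From (5),
$$\begin{aligned}
\dot X&=\gamma\|m\|^2P_X,\\
\mu\dot Y&=(1-\kappa)\big(\beta(Y)-\mu\gamma P_X\,m\cdot\hat x\big)+\kappa\mu P_Y\qquad(\|x\|\ge d_2/2),\\
\mu\dot Z&=-2(\mu Z+Z^3)\|y\|^2-2y\cdot f_1.
\end{aligned}\tag{8}$$
Recall that $\|f_1\|\le M$ and that $f_1=0$ for $\|y\|<d_3/2$. The last equation therefore gives $|Z|\le M'$ eventually.

For $|X|\ge2$, the component $P_X$ has the sign of $-X$. So $X$ stays in the convex hull of $X(0)$ and $[-2,2]$, and $c$ stays in a compact subset of $(-1,1)$.

For $|Y|\ge2$, the right side of the second equation is a convex combination of two terms with the sign of $-Y$. Both are bounded away from zero along the solution. Hence $|Y|\le2$ eventually. After that, $\gamma\|m\|^2$ is bounded away from zero, so $|X|\le2$ eventually.

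The base is now within $O(\mu)$ of its target shape. Thus $\kappa=\gamma\|m\|^2=1$ and $(\dot X,\dot Y)=P$. It follows that $\rho\to1$, unless $X=Y=0$ from then on. The exceptional solutions meet the null set $\{X=Y=0\}$ at an integer time, so their initial conditions form a null set. Finally, $q\in K'$ eventually by the choice of $K'$. ∎

We call a time *late* if (6) holds from that time on.

Suppose that $\beta(Y)=\omega(Y)=0$ at a late time. Then $f_2=0$ and $\|f_1\|=O(\mu\|P\|)$. The motion $g$ depends only on $p_1,\hat x,\hat y$, and these change only through $f_1$. Also, $g^{-1}p_i-p_i^*=O(\mu)$ for $i=2,3$. Consequently,
$$\dot q=F(q)+O(\mu). \tag{9}$$

For $A=0$, the equilibria of (7) are $0$ and $\theta_\mu=2\arctan\mu$. We say that a solution is *captured* if, at some late time,
$$q\in U,\qquad\theta\in[\theta_0(T),\theta_\mu]\pmod{2\pi}. \tag{10}$$

**Lemma V.2.** *For small $\mu$, the set $\psi$ consists of equilibria and is locally exponentially stable. Outside a null set of initial conditions, every captured solution converges exponentially to a point of $\psi$.*

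*Proof.* All laws vanish on $\psi$. Near $\psi$ we have $A=0$, and $(\rho,\theta,Z,q)$ are coordinates modulo rigid motions. In these coordinates, the linearization is block triangular with diagonal blocks $-1$, $-\mu$, $-2d_3^2$ and $J$. This proves the first assertion. It also shows that, once the shape converges to the target shape, the velocity decays exponentially and $p$ converges to a point of $\psi$.

Now let (10) hold at a late time. As long as $q\in\overline U$, we have $A=0$ for small $\mu$, so $\theta$ stays in the interval in (10). On that interval $\beta(Y)=\omega(Y)=0$, because the program has compact support in $(0,T)$ and $|\rho-1|\le\mu$. So (9) holds, and $q$ cannot leave $U$. Thus (10) holds forever.

Either $\theta\equiv\theta_\mu$, which happens only for a null set of initial conditions, or $\theta\to0$. In the second case $P\to0$, so $f_1\to0$, and (8) gives $Z\to0$. The error term in (9) then tends to zero, and hence $q\to q^*$. ∎

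In the next two lemmas, $\theta$ is lifted to $\mathbb R$. It is bounded below, because (7) gives $\dot\theta>0$ on $(\theta_\mu,2\pi)$ modulo $2\pi$.

**Lemma V.3.** *For small $\mu$, every solution that eventually satisfies (6) and has unbounded $\theta$ is captured.*

*Proof.* Such a solution has $\theta=-\pi/4\pmod{2\pi}$ at some late time. We show that (10) holds $T+1$ time units later.

Suppose that this fails along a sequence $\mu\to0$. Shift time and apply rigid motions so that $\theta(0)=-\pi/4$ and $g(0)=\mathrm{id}$. By (6), all velocities are uniformly bounded, so a subsequence converges uniformly on $[0,T+1]$. By (7), $\theta\to\theta_0$ and $Y\to Y_0$.

In the limit, the base has exactly its target shape, and almost everywhere
$$\dot p_1=\tilde\beta\,\tau+\tilde\omega\,x\times y,\qquad\dot p_2=\tilde\beta\,\hat x,\qquad\dot p_3\times y=0,$$
where the program is extended by zero. The last identity follows from weak convergence of $\dot p_3$. Since $\|y\|$ is constant, it forces $\dot p_3=\tilde\beta(\tau\cdot\hat y)\hat y$.

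The limit is therefore the ideal base (4) executing our program, with $q(0)\in K'$. Hence $q(T)\in U$, and so $q(T+1)\in U$. Moreover, $\theta_0(T)<\theta_0(T+1)<0$. Thus (10) holds at time $T+1$ far enough along the subsequence, a contradiction. ∎

**Lemma V.4.** *For small $\mu$, the solutions that eventually satisfy (6), have bounded $\theta$ and are never captured come from a null set of initial conditions.*

*Proof.* Call these solutions *stalled*. The angle $\theta$ strictly increases on $(\theta_\mu,2\pi)$, and a stalled solution crosses this interval only finitely often. So eventually $\theta\in[-\mu,\theta_\mu]$ modulo $2\pi$. From then on, (9) holds and $q\notin U$. Equation (7) gives $\dot\theta\ge-\mu^2/2+\mu A$, and therefore
$$\limsup_{t\to\infty}\frac1t\int_0^tA\,ds\le\frac\mu2. \tag{11}$$

We next compute the divergence of the closed loop. At large times $\|P\|=O(\mu)$, so $\|f_1\|=O(\mu^2)$, and (8) gives $Z=O(\mu)$ eventually. Direct differentiation of (5) then yields
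$$\operatorname{div}_{p_1}f_1=\partial_XP_X+\partial_YP_Y+O(\mu)=-1+O(\mu),\qquad\operatorname{div}_{p_2}f_2=0,$$
$$\operatorname{div}_{p_3}f_3=-3(\mu Z+Z^3)-2\|y\|^2(1+3Z^2/\mu)=-2d_3^2+O(\mu).$$
Hence
$$\operatorname{div}f=\operatorname{div}F(q)-1-2d_3^2+O(\mu). \tag{12}$$

We claim that, for small $\mu$, every stalled solution satisfies
$$\liminf_{t\to\infty}\frac1t\int_0^t\operatorname{div}f\,ds\ge1. \tag{13}$$
Otherwise, there are a sequence $\mu\to0$, stalled solutions, and time intervals of length tending to infinity on which (9) and (12) hold, the average of $\operatorname{div}f$ is below $1$, and the average of $A$ is at most $\mu$. The occupation measures of $q$ on these intervals have a weak limit point $\mathfrak m$ supported in $K'\setminus U$.

By (9), $\int\nabla\phi\cdot F\,d\mathfrak m=0$ for every smooth $\phi$, so $\mathfrak m$ is $F$-invariant. Also $\int A\,d\mathfrak m=0$, so $\mathfrak m$ is supported in $\{a_1\le\nu\}$. Lemma III.1(c) and (12) now give $1\ge c_0-1-2d_3^2=2$. This contradiction proves (13).

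Finally, let $\Phi_t$ be the flow in the relative coordinates $(p_j-p_1)_{j\ge2}$. Its vector field has divergence $\operatorname{div}f$. A stalled solution is bounded in these coordinates, and (13) gives $\det D\Phi_t\to\infty$ along it.

Let $S_N$ be the set of initial points whose forward orbits stay in the ball of radius $N$ and satisfy $\det D\Phi_t\to\infty$. The integral $\int_{S_N}\det D\Phi_t$ is the volume of $\Phi_t(S_N)$, which is bounded in $t$. By Fatou's lemma, $S_N$ is null. Taking the union over $N\in\mathbb N$ completes the proof. ∎

We can now state the first main result.

**Theorem V.1.** *Let $(\mathcal G,p^*)$ be a formation in $\mathbb R^3$ in which adjacent agents have distinct positions. If it has a base for which (H1) and (H2) hold, then Problem II.1 is solvable.*

*Proof.* Use the laws (2) and (5) with small $\mu$. By Lemma V.1, all solutions exist for $t\ge0$, and almost all eventually satisfy (6). By Lemmas V.3 and V.4, almost all are captured. Lemma V.2 gives the remaining assertions. ∎

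## VI. Formation shape control on 3-connected graphs

Let $\mathcal G$ be 3-connected. Choose any agent 1 and two of its neighbors 2 and 3. For generic $p^*$, they form a base. We verify (H1) and (H2) by comparison with a planar configuration.

The theorem of Linial, Lovász and Wigderson [16] states the following. For any three vertices of a 3-connected graph, there is a placement in the plane, with no three points collinear, in which every other vertex lies in the convex hull of its neighbors. Let $p^0$ be such a placement for the vertices $1,2,3$, lying in a coordinate plane of $\mathbb R^3$. Thus
$$p_j^0=\sum_{k\in\mathcal N_j}\lambda_{jk}p_k^0,\qquad\lambda_{jk}\ge0,\qquad\sum_k\lambda_{jk}=1,\qquad j\in\mathcal F. \tag{14}$$

Put $L=\mathrm{Id}-(\lambda_{jk})_{j,k\in\mathcal F}$. In any nonempty set of followers, an extreme point gives positive weight to an agent outside the set. So every principal submatrix of $(\lambda_{jk})_{j,k\in\mathcal F}$ has spectral radius less than one, and *all principal minors of $L$ are nonzero*. Note also that relation (14) for $j$ is satisfied by every affine image of $p^0$ on $\bar{\mathcal N}_j$, including every trivial motion.

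### A. Local stabilization

**Lemma VI.1.** *Condition (H2) holds for generic $p^*$.*

*Proof.* Let $\Pi_j(p)$ be the orthogonal projection of the motions of $\bar{\mathcal N}_j$ onto the orthogonal complement of the trivial ones. It is rational in $p$, and regular where the view of $j$ has rank at least two. For a motion $v$, define
$$M_j(p)v=(\Pi_j(p)v)_j-\sum_{k\in\mathcal N_j}\lambda_{jk}(\Pi_j(p)v)_k.$$
Let $M(p)$ be the square matrix formed by these rows for $j\in\mathcal F$ and by the columns of the followers. By (14), $M(p^0)=L\otimes\mathrm{Id}_3$. The leading principal minors of $M(p)$ are therefore nonzero rational functions, and they do not vanish at a generic $p^*$.

If all leading principal minors of a real matrix are nonzero, then its product with a suitable real diagonal matrix is Hurwitz [17]. So $DM(p^*)$ is Hurwitz for some diagonal $D$, with $3\times3$ blocks $D_j$.

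The map $M_j(p^*)$ annihilates translations, so we may regard it as a linear map on views. Near the rotations of $z^{j*}$, the Gram–Schmidt process applied to two edges gives a smooth map $Q_j(z)\in SO(3)$ with $Q_j(z^{j*})=\mathrm{Id}$ and $Q_j(Qz)=QQ_j(z)$. Define
$$k_j(z)=Q_j(z)\,D_jM_j(p^*)\big(Q_j(z)^\top z-z^{j*}\big),$$
and extend it using a cutoff function of $a_j$. This law is admissible. Since $M_j(p^*)$ annihilates infinitesimal rotations, the pinned Jacobian is $DM(p^*)$. ∎

### B. Uniqueness of the shape

For 4-connected graphs, generic configurations are determined up to an affine map by the affine relations within neighborhoods [21]. A generic agent of degree three has no such relation, so we need a different argument. Its first step uses an invariance idea from the theory of pure conditions [22]. Standard facts on semialgebraic sets are taken from [23].

**Lemma VI.2.** *Condition (H1) holds for generic $p^*$.*

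*Proof.* Define the polynomial map $\Psi(p)=(I(z^j))_{j\ne2,3}$. Call $p$ *regular* if its base is not collinear, the views of all $j\ne2,3$ have rank at least two, and every motion that is trivial on each of these sets $\bar{\mathcal N}_j$ is trivial on $\mathcal V$. Given the first two conditions, Lemma II.1 shows that the last one means $\operatorname{rank}d\Psi(p)=3n-6$. So the set $B$ of nonregular configurations is algebraic.

The set $B$ is invariant under invertible affine maps. Indeed, under $p\mapsto Hp$, the map $v\mapsto H^{-\top}v$ preserves triviality on every set of agents.

The configuration $p^0$ is regular. To see this, take a motion that is trivial on each $\bar{\mathcal N}_j$ with $j\ne2,3$, and subtract a trivial motion so that it vanishes on $\bar{\mathcal N}_1$. It satisfies the relations (14), so it is zero because $L$ is invertible. The same argument shows that $\Psi(p)=\Psi(p^0)$ only if $p$ is a rigid image of $p^0$.

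*Step 1: $B$ has codimension at least two.* Otherwise, $B$ has an irreducible component of dimension $3n-1$. Its ideal is generated by one nonconstant polynomial $\phi$. The connected group $GL_3^+$ preserves each component of $B$, so $\phi(Hp)=\chi(H)\phi(p)$ for a character $\chi$. Hence $\phi$ is homogeneous and $SL_3$-invariant.

Since $p^0$ is planar, $2p^0$ is the image of $p^0$ under an element of $SL_3$. So $\phi(2p^0)=\phi(p^0)$, which forces $\phi(p^0)=0$. This contradicts $p^0\notin B$.

*Step 2: continuation from $p^0$.* Remove rigid motions by restricting to the set $\mathcal S$ in which $p_1=0$, $p_2$ lies on a fixed open ray from $0$, and $p_3$ lies in a fixed open half-plane bounded by the line of that ray. This is an open convex subset of $\mathbb R^{3n-6}$. We move $p^0$ into $\mathcal S$.

On $\mathcal S\setminus B$, the map $\Psi$ is an immersion and thus has finite fibers. By Step 1, the semialgebraic set
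$$B'=\{p\in\mathcal S:\Psi(p)\in\Psi(B\cap\mathcal S)\}$$
has codimension at least two. Hence $\mathcal O=\mathcal S\setminus B'$ is connected, and it contains $p^0$.

Call $p'\in\mathcal S$ a *twin* of $p\in\mathcal O$ if $p'\ne p$, $\Psi(p')=\Psi(p)$, and small neighborhoods of $p$ and $p'$ map to the same germ of a submanifold. The set of points that have a twin is open in $\mathcal O$.

This set is also closed in $\mathcal O$. Let $p^k\to p\in\mathcal O$, and let $p'^k$ be a twin of $p^k$. The points $p'^k$ have the same bases as the points $p^k$. They are bounded, because $\Psi$ records the lengths of a connected spanning set of edges. So a subsequence converges to some $p'\in\mathcal S$ with $\Psi(p')=\Psi(p)$. The point $p'$ is regular since $p\notin B'$, and $p'\ne p$ since $\Psi$ is injective near $p$.

Near $\Psi(p)$, the image of a neighborhood of $p'$ is the zero set of some analytic functions. Composed with $\Psi$, these functions vanish near $p^k$ for large $k$. They therefore vanish on a ball about $p$. The two image germs have the same dimension, so $p'$ is a twin of $p$.

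Since $p^0$ has no twin, no point of $\mathcal O$ has one.

*Step 3: conclusion.* The set of $p\in\mathcal O$ whose fiber in $\mathcal S$ contains a second point $p'$ is semialgebraic. Suppose that it has interior. Then a semialgebraic choice $p\mapsto p'$ is smooth on some open set. Differentiating $\Psi(p')=\Psi(p)$ shows that this choice is a local diffeomorphism, so $p'$ is a twin of $p$. This is impossible. Hence, outside a proper algebraic set, $\Psi(p^*)$ determines $p^*$ up to a rigid motion, and (H1) follows. ∎

We obtain the second main result.

**Theorem VI.1.** *Let $\mathcal G$ be a 3-connected graph. For generic $p^*\in\mathbb R^{3n}$, there is an admissible law under which $\psi$ is a locally exponentially stable set of equilibria, all solutions exist for $t\ge0$, and almost every solution converges exponentially to a point of $\psi$.*

*Proof.* Combine Theorem V.1 with Lemmas VI.1 and VI.2. ∎

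For every $n\ge4$ there is a 3-connected graph with $\lceil3n/2\rceil$ edges, so that many sensing links suffice. By Proposition II.1, the theorem fails for some 2-connected graphs. It also cannot be achieved by a gradient law on a triangle-free graph such as the cube.

### C. Rigid formations and hybrid constraints

For rigid targets, genericity is not needed.

**Corollary VI.1.** *Let $p^*$ consist of $n\ge4$ distinct points in $\mathbb R^3$. Problem II.1 is solvable in each of the following cases.*

*(a) The framework $(\mathcal G,p^*)$ is infinitesimally rigid.*

*(b) The target is infinitesimally rigid with distance and signed constraints (IRDS), or with angle and signed constraints (IRAS), in the sense of [1]; its signed volumes are nonzero; and $\mathcal G$ is the sensing graph of [1], which joins any two agents that share a constraint.*

*Proof.* (a) A base exists by Lemma VIII.2. For (H2), use the distance-based gradient law. Its pinned Jacobian is a negative multiple of $R_{\mathcal F}^\top R_{\mathcal F}$, where $R_{\mathcal F}$ consists of the follower columns of the rigidity matrix. These columns are independent, because a trivial motion that vanishes on the base is zero.

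For (H1), let $p$ be pinned with $a_j=0$ for all $j\ne2,3$. Let $(\phi_j)$ be one coordinate of $p-p^*$. Then $\phi$ vanishes on $\bar{\mathcal N}_1$. For each $j\ne2,3$, there is a vector $u_j$ with
$$\phi_k-\phi_j=u_j\cdot(p_k^*-p_j^*),\qquad k\in\mathcal N_j.$$
Put $u_2=u_3=0$, place the origin at $p_2^*$, and let $e=p_3^*$. For $\lambda\perp e$, define
$$v_j=(\lambda\cdot p_j^*)\,u_j-\phi_j\lambda.$$
Expanding gives $(v_j-v_k)\cdot(p_j^*-p_k^*)=0$ on every edge. This includes the edges at agents 2 and 3, where $\lambda\cdot p_j^*=0$.

Since $v_2=v_3=0$, infinitesimal rigidity gives $v_j=\ell(\lambda)\,e\times p_j^*$ for a linear function $\ell$. If $e\times p_j^*\ne0$, the choice $\lambda=e\times p_j^*$ yields $\phi_j=-\ell(e\times p_j^*)$. If $e\times p_j^*=0$, any nonzero $\lambda$ yields $\phi_j=0$, and the same formula holds. So $\phi_j$ is a linear function of $p_j^*$. It vanishes on $\bar{\mathcal N}_1$, which spans affinely by Lemma VIII.2. Hence $p=p^*$, and Theorem V.1 applies.

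(b) Near $p^*$, each constraint is a smooth function of the distances among its agents. For signed volumes, this uses that they are nonzero. So every infinitesimal motion preserving the edge lengths of $\mathcal G$ lies in the kernel of the hybrid rigidity matrix of [1]. For IRDS, that kernel has dimension six. For IRAS, it has dimension seven and contains the scaling motion, which changes edge lengths. In both cases $(\mathcal G,p^*)$ is infinitesimally rigid, and part (a) applies. ∎

## VII. Conclusions

This paper shows that smooth static feedback in local frames can stabilize a generic 3-D formation almost globally on every 3-connected sensing graph. Flipped, flexed and mirrored shapes then attract only a null set of initial conditions. The proof reduces the global problem to uniqueness and local stabilizability with a base of three agents held fixed.

The laws are implemented in a distributed way, but they are designed centrally. Their parameters come from compactness and fixed-point arguments, their transients may be large, and collisions are not prevented. The conditions of Theorem V.1 are sufficient, and we do not claim that they are necessary. A full classification of the stabilizable graphs of connectivity below three is left open.

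## VIII. Appendix

**Lemma VIII.1.** *The motions $\Xi_1$ and $\Xi_2$ generate $\mathfrak{se}(3)$.*

*Proof.* The motion $\Xi_2$ is a nonzero rotation about the line through $p_2^*$ and $p_3^*$. The motion $\Xi_1$ preserves the plane of the base. It is not a translation, since it moves agent 2 with velocity $\hat x$ and agent 3 parallel to $\hat y$. So it is a rotation about the normal through some point $o\ne p_2^*$ of the plane, with $p_2^*-o\perp x^*$. The point $o$ is not on the axis of $\Xi_2$, because the angle at $p_2^*$ is not right.

Write $(w,b)$ for the motion $p\mapsto w\times p+b$. The bracket is
$$[(w,b),(w',b')]=(w\times w',\ w\times b'-w'\times b).$$
Choose coordinates in which $\Xi_2$ rotates about the $e_1$-axis and $o=he_2$ with $h\ne0$. Up to scalars, $\Xi_2=(e_1,0)$ and $\Xi_1=(e_3,he_1)$. Then $[\Xi_1,\Xi_2]=(e_2,0)$, so the generated algebra contains all rotations about the origin. It therefore contains $(0,he_1)$, and further brackets give all translations. ∎

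**Lemma VIII.2.** *In an infinitesimally rigid framework with $n\ge4$ distinct points in $\mathbb R^3$, the edges at each agent span $\mathbb R^3$, and a base exists after relabeling.*

*Proof.* If the edges at some agent do not span, that agent alone has a nonzero motion preserving all lengths. This motion must be trivial, so the other points are collinear. The framework is then planar, and its rigidity matrix has rank at most $2n-3<3n-6$, a contradiction.

The graph is generically rigid and hence 3-connected. So it suffices to find two nonparallel edges at one agent whose triangle has no right angle at the other two agents. Suppose that there are none. Then any two nonparallel edge vectors $z,w$ at an agent satisfy
$$z\cdot w=\min(\|z\|^2,\|w\|^2),\qquad\|z\|\ne\|w\|. \tag{15}$$

Suppose that $z$ and $\lambda z$ are distinct edges at one agent. By (15), $\lambda>0$, and we may assume $\lambda>1$. Applying (15) to both edges gives $\|w\|^2=\lambda\|z\|^2$ for every edge $w$ at that agent that is not parallel to $z$. There are two such edges that are not parallel to each other, which contradicts (15). So the edges at an agent are pairwise nonparallel.

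Order these edges by length as $z_1,\dots,z_k$. By (15), the nonzero vectors $z_1,\ z_2-z_1,\ \dots,\ z_k-z_{k-1}$ are mutually orthogonal, so $k\le3$. Hence $3n-6\le3n/2$, which gives $n=4$ and $\mathcal G=K_4$. But then any triangle, with agent 1 at its largest angle, is a base. This contradiction completes the proof. ∎
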